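\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Law}{\operatorname{Law}}

\title{Symmetrization and Displacement Moments\\ in Brownian Interpolant Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Han's early-stopped KL bounds for Euler sampling
of Brownian interpolants. The coupling may be any Borel law with
square-integrable displacement. A single estimate yields the $O(N^{-1})$
rate under a fourth moment, the rates for moments of order $2<p<4$, and
convergence under a second moment. No constant is larger than in the
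original theorem, and its restriction on the number of steps is removed.
The proof symmetrizes the input of a Gaussian channel and keeps only the
information carried by a random sign. Pinsker's inequality and
Cauchy--Schwarz bound that information from below. No I--MMSE identity,
differentiation of densities, or truncation is needed.
\end{abstract}

\section{Introduction}
A Brownian stochastic interpolant joins a random source $X_0$ to a random
target $X_1$ by a Brownian bridge. Its Euler sampler replaces each true
transition, which is a Gaussian mixture, by one Gaussian.
Han \cite[Theorem~3.1]{han} bounded the accumulated relative entropy
through moments of the displacement $X_1-X_0$ alone. The endpoints can be
singular, dependent, and nonintegrable.

The difficulty lies in one step. If the mixture has random center $W$,
measured in units of the noise, convexity bounds its entropy cost by
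$\frac12\E\|W-\E W\|^2$. That is of the order of the step length, so its
sum does not tend to zero. One needs a bound that is quartic for small
$W$ and remains quadratic for large $W$. Han first treats bounded $W$,
differentiating the entropy twice in the signal strength by means of
posterior moment identities and integration by parts. Truncation and
lower semicontinuity extend the result to $L^4$. A decomposition of the
mixture into a bounded part and a tail then reaches $L^2$.

We replace these three stages by one inequality. For an independent copy
$W'$ of $W$ and independent Gaussian noise $\Gamma$ of variance at most one,
\begin{equation}\label{eq:info}
 I(W;W+\Gamma)\ \ge\ \frac14\,\E\frac{\|W-W'\|^2}{1+\|W-W'\|^2}.
\end{equation}
The mutual information on the left is exactly what the convexity bound
loses, and that bound equals $\frac14\E\|W-W'\|^2$. Subtracting
\eqref{eq:info} therefore cancels the quadratic term at the origin.
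To prove \eqref{eq:info}, we observe that $W-W'$ transmits at most twice
as much information as $W$, and that its sign is a fair coin correlated
with the output.

\subsection{Related work}
The interpolant framework is that of Albergo, Boffi, and Vanden-Eijnden
\cite{abv}. Liu et al.\ \cite{liu} and Gentiloni Silveri et al.\
\cite{gcd} prove KL discretization bounds under eighth-moment
assumptions. The theorem reproved here is due to Han \cite{han}. We also
take from that paper the marginal-preserving comparison step and the
modulus $\Phi$ below. Comparing discrete chains, and writing the cost of
a step as a squared error minus a mutual information, follows Reeves and
Pfister \cite{rp}. Both papers control this difference through I--MMSE
identities \cite{gsv}.

Quartic bounds for a perturbed Gaussian also arise in stochastic-gradient
sampling. Paulin and Whalley \cite{pwh} prove Wasserstein versions.
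Zhou and Chen \cite[Appendix~A.2]{zc} combine truncation with a $\chi^2$
computation. The fourth-moment KL inequality of \cite[Lemma~B.2]{han}
also appears in \cite[Lemma~5.1]{sgld}. That inequality gives no
information when the fourth moment is infinite.

The ingredients of \eqref{eq:info} are classical. Symmetrization by an
independent copy and a random sign is a standard device \cite{lt}.
The factor of two is the submodularity of the entropy of sums
\cite{kv,km}, which is applied to two iid copies and a Gaussian in
\cite[proof of Theorem~4]{gkm}. We include its short proof. The use of
Pinsker's inequality to bound a conditional mean by mutual information
appears in Tao \cite{tao}. Kolchinsky and Tracey \cite{kt} give a
different pairwise lower bound for mixtures. At unit noise their
Bhattacharyya bound is at most $\frac18\E\|W-W'\|^2$, half of what the
cancellation requires. Our contribution is the combination
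\eqref{eq:info} and the resulting proof of the sampling theorem.

\begin{table}[t]
\centering\small
\caption{Coefficients in the three bounds, in the notation of
Section~\ref{sec:main}. Here $C_d=8d(d+2)+d/2\le9d(d+2)$. The learning
term is $\mathcal E/(4\varepsilon)$ in every case. The first two bounds
of \cite{han} assume $N\ge L/\log2$, and ours hold for all $N\ge1$.}
\label{tab:constants}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lcccc@{}}
\toprule
&\multicolumn{2}{c}{Displacement term}&\multicolumn{2}{c}{Dimension term}\\
Assumption & Han \cite{han} & Here & Han \cite{han} & Here\\
\midrule
$M_4<\infty$ & $2$ & $2$ & $C_d$ & $C_d$\\
$M_p<\infty$, $2<p\le4$ & $32$ & $2^{3-p/2}$ & $129d(d+2)$ & $C_d$\\
$M_2<\infty$ & $\frac{16}{1-a}$ & $8$ &
$\frac{32d(d+2)}{(1-a)^2}+\frac d{4(1-a)}$ & $C_d$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setting and the Euler scheme}\label{sec:setting}
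Fix $d\ge1$ and $\varepsilon>0$. The pair $(X_0,X_1)$ has any Borel law
on $\R^d\times\R^d$. Put $U=X_1-X_0$ and $M_p=\E\|U\|^p$. The only
standing assumption on the coupling is $M_2<\infty$. With an independent
$Z\sim N(0,I_d)$ and $0\le t<1$, define
\[
 \sigma_t^2=2\varepsilon t(1-t),\qquad
 X_t=X_0+tU+\sigma_tZ,\qquad
 D_t=U-\frac{\sigma_t}{1-t}Z.
\]
Let $\rho_t=\Law(X_t)$ for $0\le t\le1$. Since $D_t\in L^2$, there is a
finite Borel function $b_t$ with $b_t(X_t)=\E[D_t\mid X_t]$.

A deterministic grid $0=t_0<\dots<t_N=T<1$ has steps $h_k=t_{k+1}-t_k$
and relative steps $\eta_k=h_k/(1-t_k)\in(0,1)$. Given Borel maps
$\widehat b_k:\R^d\to\R^d$, the Euler scheme is
\[
 Y_0\sim\rho_0,\qquad
 Y_{k+1}=Y_k+h_k\widehat b_k(Y_k)+\sqrt{2\varepsilon h_k}\,G_k,
 \qquad Q_k=\Law(Y_k),
\]
where $Y_0,G_0,G_1,\dots$ are independent and $G_k\sim N(0,I_d)$.
The learning error, assumed finite, is
\[
 \mathcal E=\sum_{k=0}^{N-1}h_k\,
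 \E\|\widehat b_k(X_{t_k})-b_{t_k}(X_{t_k})\|^2 .
\]

\section{Finite-step bounds}\label{sec:main}
For $0<T<1$ and $N\ge1$, the geometric grid is given by
\begin{equation}\label{eq:grid}
 \delta=1-T,\qquad L=\log(1/\delta),\qquad
 a=1-\delta^{1/N},\qquad t_k=1-(1-a)^k .
\end{equation}
It has $h_k=a(1-a)^k$ and $\eta_k=a$. Write $C_d=8d(d+2)+d/2$.
Let $d_{\mathrm{BL}}(P,Q)$ be the supremum of $|\int f\,dP-\int f\,dQ|$
over $1$-Lipschitz $f$ with $|f|\le1$.

\begin{theorem}[Displacement-moment bounds]\label{thm:main}
On every grid \eqref{eq:grid},
\begin{equation}\label{eq:master}
 \KL(\rho_T\|Q_N)\le\frac{\mathcal E}{4\varepsilon}
 +\frac4\varepsilon\,\E\left[\|U\|^2
   \min\left\{1,\frac{a\|U\|^2}{(2-a)\varepsilon}\right\}\right]
 +C_d\,aL .
\end{equation}
In particular, the following statements hold.
\begin{enumerate}
\item[(i)] If $2<p\le4$ and $M_p<\infty$, then
\[
 \KL(\rho_T\|Q_N)\le\frac{\mathcal E}{4\varepsilon}
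 +2^{3-p/2}\frac{M_p}{\varepsilon^{p/2}}\Bigl(\frac LN\Bigr)^{p/2-1}
 +C_d\frac{L^2}N .
\]
At $p=4$ the middle term is $2M_4L/(\varepsilon^2N)$.
\item[(ii)] With no moment beyond $M_2$,
\[
 \KL(\rho_T\|Q_N)\le\frac{\mathcal E}{4\varepsilon}
 +\frac8\varepsilon\,\E\left[\|U\|^2
   \frac{a\|U\|^2}{2\varepsilon(1-a)+a\|U\|^2}\right]+C_d\,aL .
\]
\item[(iii)] Keep the coupling and $\varepsilon$ fixed, and let the
stopping time and drifts depend on $N$. If $a_N$, $a_NL_N$, and
$\mathcal E_N$ tend to zero, then $\KL(\rho_{T_N}\|Q_N)\to0$.
If also $\delta_N\to0$, then
\[
 d_{\mathrm{BL}}(Q_N,\rho_1)\le\sqrt{2\KL(\rho_{T_N}\|Q_N)}
 +\sqrt{\delta_N^2M_2+2\varepsilon dT_N\delta_N}\longrightarrow0 .
\]
The grid conditions hold for $L_N=N^\kappa$ with $0<\kappa<1/2$.
\end{enumerate}
\end{theorem}

Parts (i)--(iii) contain every assertion of \cite[Theorem~3.1]{han}.
Table~\ref{tab:constants} compares the constants. The complete proof is
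in Appendices~\ref{app:entropy}--\ref{app:sum} and relies only on the
textbook facts listed in Appendix~\ref{app:facts}.

\subsection{Symmetrization and the proof}
Define
\[
 \Phi(w)=\frac{\|w\|^4}{1+\|w\|^2},\qquad
 c_d(\eta)=\frac d2\bigl[-\eta-\log(1-\eta)\bigr].
\]
First, \eqref{eq:info} gives, for independent $W\in L^2$ and
$\Gamma\sim N(0,(1-\eta)I_d)$ and for every $m\in\R^d$,
\begin{equation}\label{eq:mixture}
 \KL\bigl(\Law(W+\Gamma)\,\|\,N(m,I_d)\bigr)
 \le\tfrac12\|\E W-m\|^2+c_d(\eta)+4\,\E\Phi(W).
\end{equation}
The three terms account for the drift error, the difference between the
bridge and Euler variances, and the mixing.

Second, after division by $\sqrt{2\varepsilon h_k}$, the two laws in
\eqref{eq:mixture} are those of an exact increment and an Euler
increment from the same state. The chain rule shows that their averaged
divergence bounds the growth of $\KL(\rho_{t_k}\|Q_k)$.

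Third, the relevant $W$ is Gaussian given $U$. Its second and fourth
moments bound $\E\Phi(W)$, and two geometric series give
\eqref{eq:master}.

\section{Discussion}
Symmetrization loses a constant. At $\eta=0$, \eqref{eq:mixture} bounds
the mixing cost by $4\E\|W\|^4$, where the I--MMSE computation gives
$\frac14\E\|W\|^4$. The loss does not reach the theorem. Because
\eqref{eq:info} allows any noise variance up to one, we can normalize by
the Euler variance and avoid all powers of $(1-\eta)^{-1}$. Exact
Gaussian moments and the bound $\sum_kh_k^2\le L/(2N)$ recover the rest.

This note concerns the general sampling theorem of \cite{han}. The
path--terminal separation example, the source-conditioned bound, and the
learning results of that paper are separate statements and are not
reproved. As there, convergence under $M_2$ alone is asserted for a
fixed coupling.

\appendix
\section{Notation and standard facts}\label{app:facts}
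Logarithms are natural, and
$I(A;B)=\E\,\KL(\Law(A\mid B)\|\Law(A))=I(B;A)$.
The following facts hold on standard Borel spaces, with values in
$[0,\infty]$ and without moment assumptions \cite{pw}.
\begin{itemize}
\item \emph{Data processing.} Applying one Markov kernel to both
arguments does not increase $\KL$. Hence $\KL$ is invariant under
invertible affine maps, and $I(A;C)\le\min\{I(A;B),I(B;C)\}$ for a Markov
chain $A\to B\to C$.
\item \emph{Chain rules.} We have $I(A,A';B)=I(A;B)+I(A';B\mid A)$ and
\[
 \KL(P_{AB}\|Q_{AB})=\KL(P_A\|Q_A)
 +\int\KL(P_{B\mid A=x}\|Q_{B\mid A=x})\,P_A(dx).
\]
Expanding $\KL(\Law(A,B)\|\Law(A)\otimes\nu)$ in both orders gives, for
any law $\nu$,
\begin{equation}\label{eq:golden}
 \KL(\Law(B)\|\nu)+I(A;B)=\E\,\KL(\Law(B\mid A)\|\nu).
\end{equation}
\item \emph{Pinsker's inequality.} If $|f|\le1$, then
$(\int f\,dP-\int f\,dQ)^2\le2\KL(P\|Q)$.
\end{itemize}

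\section{Gaussian mixture entropy by symmetrization}\label{app:entropy}
In this section $W,W',\Gamma$ are independent random vectors in $\R^d$.
The first two have the same law, and $\Gamma\sim N(0,(1-\eta)I_d)$ with
$0\le\eta<1$. Put $S=W-W'$.

\begin{lemma}[Information in a sign]\label{lem:info}
Inequality \eqref{eq:info} holds for every law of $W$.
\end{lemma}
\begin{proof}
By data processing and the chain rule,
\begin{equation}\label{eq:sub}
 I(S;S+\Gamma)\le I(W;S+\Gamma)+I(W';S+\Gamma\mid W)\le2I(W;W+\Gamma).
\end{equation}
For the last inequality, note that $S+\Gamma$ is obtained from $W+\Gamma$
by subtracting the independent vector $W'$, so the first summand is at
most $I(W;W+\Gamma)$. The second summand is $I(W';W'-\Gamma)$, which
equals $I(W;W+\Gamma)$ because $\Gamma$ is symmetric.

Let $\xi$ be an independent uniform sign. Since $\xi S$ has the law of $S$,
\begin{equation}\label{eq:sign}
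 I(S;S+\Gamma)=I(\xi S;\xi S+\Gamma)\ge I(S,\xi;\xi S+\Gamma)
 \ge I(\xi;\xi S+\Gamma\mid S).
\end{equation}

Fix a value $v$ of $S$, and put $Y=\xi v+\Gamma$ and $\mu=\E[\xi\mid Y]$.
Pinsker's inequality for the conditional law of $\xi$ gives
$I(\xi;Y)\ge\frac12\E\mu^2$. By Cauchy--Schwarz,
\[
 \|v\|^4=\bigl(\E[\xi\,(v\cdot Y)]\bigr)^2
 =\bigl(\E[\mu\,(v\cdot Y)]\bigr)^2
 \le\E\mu^2\;\E(v\cdot Y)^2\le\bigl(\|v\|^4+\|v\|^2\bigr)\E\mu^2 .
\]
Thus $I(\xi;Y)\ge\frac12\|v\|^2/(1+\|v\|^2)$, a bound that is trivial at
$v=0$. Average over $S$ and combine with \eqref{eq:sub} and
\eqref{eq:sign}.
\end{proof}

\begin{lemma}[Mixture entropy]\label{lem:mixture}
If $W\in L^2$, then \eqref{eq:mixture} holds for every $m\in\R^d$.
\end{lemma}
\begin{proof}
The divergence of $N(w,(1-\eta)I_d)$ from $N(m,I_d)$ is
$\frac12\|w-m\|^2+c_d(\eta)$. Also
$\E\|W-m\|^2=\|\E W-m\|^2+\frac12\E\|S\|^2<\infty$.
Hence \eqref{eq:golden} and Lemma~\ref{lem:info} give
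\begin{align*}
 \KL\bigl(\Law(W+\Gamma)\,\|\,N(m,I_d)\bigr)
 &=\tfrac12\|\E W-m\|^2+c_d(\eta)+\tfrac14\E\|S\|^2-I(W;W+\Gamma)\\
 &\le\tfrac12\|\E W-m\|^2+c_d(\eta)+\tfrac14\E\Phi(S).
\end{align*}
Put $r=\|W\|^2$ and $r'=\|W'\|^2$. Since $\|S\|^2\le2r+2r'$ and
$x^2/(1+x)$ increases on $[0,\infty)$,
\[
 \Phi(S)\le\frac{8r^2+8r'^2}{1+2r+2r'}\le8\Phi(W)+8\Phi(W').
\]
Therefore $\frac14\E\Phi(S)\le4\E\Phi(W)$.
\end{proof}

\section{One-step comparison on an arbitrary grid}\label{app:step}
\begin{proposition}[General-grid bound]\label{prop:grid}
In the setting of Section~\ref{sec:setting}, put
$y_k=h_k\|U\|^2/\varepsilon$. Then
\[
 \KL(\rho_T\|Q_N)\le\frac{\mathcal E}{4\varepsilon}
 +\sum_{k=0}^{N-1}\Bigl(4\,\E\min\{y_k,y_k^2\}
 +8d(d+2)\eta_k^2+c_d(\eta_k)\Bigr).
\]
\end{proposition}
\begin{proof}
Fix $k$ and drop the index from $t_k,h_k,\eta_k,y_k$.
Take $\Gamma\sim N(0,(1-\eta)I_d)$ independent of $(X_0,X_1,Z)$, and set
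\[
 W=\sqrt{\frac h{2\varepsilon}}\,D_t
  =\sqrt{\frac h{2\varepsilon}}\,U-\sqrt{\eta t}\,Z,
 \qquad X^+=X_t+\sqrt{2\varepsilon h}\,(W+\Gamma).
\]
Then $X^+=X_0+(t+h)U+(1-\eta)\sigma_tZ+\sqrt{2\varepsilon h}\,\Gamma$.
Its Gaussian part is independent of the endpoints and has coordinate
variance
\[
 (1-\eta)^2\sigma_t^2+2\varepsilon h(1-\eta)
 =2\varepsilon(1-\eta)(1-t)\bigl[t(1-\eta)+\eta\bigr]=\sigma_{t+h}^2 .
\]
Thus $X^+\sim\rho_{t+h}$.

For $\rho_t$-almost every $x$, the conditional law of $W$ given $X_t=x$
has a finite second moment and mean $\sqrt{h/(2\varepsilon)}\,b_t(x)$.
The noise $\Gamma$ keeps its law and stays independent of $W$. The map
$z\mapsto(z-x)/\sqrt{2\varepsilon h}$ sends $\Law(X^+\mid X_t=x)$ to
$\Law(W+\Gamma\mid X_t=x)$. It sends the Euler transition from $x$ to
$N(m,I_d)$ with $m=\sqrt{h/(2\varepsilon)}\,\widehat b_k(x)$.
Apply data processing and the chain rule to the pairs $(X_t,X^+)$ and
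$(Y_k,Y_{k+1})$, and bound each conditional divergence by
Lemma~\ref{lem:mixture}:
\begin{equation}\label{eq:step}
 \KL(\rho_{t+h}\|Q_{k+1})\le\KL(\rho_t\|Q_k)
 +\frac h{4\varepsilon}\E\|\widehat b_k(X_t)-b_t(X_t)\|^2
 +c_d(\eta)+4\,\E\Phi(W).
\end{equation}
The chain rule integrates against $\rho_t$, so the exceptional set of $x$
plays no role. No density or moment of $X_t$ has been used, and $t=0$ is
included.

To bound the last expectation, condition on $U$. Put $\tau=\eta t\le\eta$
and $\beta=d(d+2)\eta^2$. Given $U$, the vector $W$ is Gaussian with
covariance $\tau I_d$ and a mean of squared norm $y/2$. Hence
\[
 \E[\|W\|^4\mid U]=\tfrac14y^2+(d+2)y\tau+d(d+2)\tau^2\le y^2+2\beta,
\]
where we used $(d+2)y\tau\le\frac34y^2+\frac13(d+2)^2\tau^2$ and
$d+2\le3d$. When $y\ge1$, we also have
\[
 \E[\|W\|^2\mid U]=\tfrac12y+d\tau
 \le\tfrac12y+\tfrac12+\tfrac12d^2\tau^2\le y+\beta .
\]
Since $\Phi(w)\le\min\{\|w\|^2,\|w\|^4\}$, these bounds give
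$\E\Phi(W)\le\E\min\{y,y^2\}+2\beta$. Insert this in \eqref{eq:step} and
iterate, starting from $Q_0=\rho_0$.
\end{proof}

\section{Geometric sums and proof of the theorem}\label{app:sum}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the grid \eqref{eq:grid}, $\sum_kh_k\le1$ and
$\sum_kh_k^2\le a^2/(1-(1-a)^2)=a/(2-a)$. Therefore
\[
 \sum_k\min\{y_k,y_k^2\}\le\min\Bigl\{\sum_ky_k,\sum_ky_k^2\Bigr\}
 \le\frac{\|U\|^2}\varepsilon\min\{1,\zeta\},
 \qquad\zeta=\frac{a\|U\|^2}{(2-a)\varepsilon}.
\]
Put $\ell=L/N$, so that $a=1-e^{-\ell}\le\ell$. The inequality
$1+\ell\le e^\ell$ is equivalent to $\ell-a\le a\ell$. Thus $Na^2\le aL$
and $Nc_d(a)=\frac d2N(\ell-a)\le\frac d2aL$.
Proposition~\ref{prop:grid} now gives \eqref{eq:master}.

For (i), use $\min\{1,\zeta\}\le\zeta^{p/2-1}$ together with
$a/(2-a)=\tanh(\ell/2)\le\ell/2$ and $aL\le L^2/N$.
For (ii), use $\min\{1,\zeta\}\le2\zeta/(1+\zeta)$ and $2-a\ge2(1-a)$.

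For (iii), the integrand in \eqref{eq:master} is at most $\|U\|^2$ and
tends to zero with $a_N$. Dominated convergence gives the KL limit.
Pinsker's inequality bounds $d_{\mathrm{BL}}(Q_N,\rho_T)$ by
$\sqrt{2\KL(\rho_T\|Q_N)}$. Since $X_T-X_1=-\delta U+\sigma_TZ$,
\[
 d_{\mathrm{BL}}(\rho_T,\rho_1)\le\E\|X_T-X_1\|
 \le\sqrt{\delta^2M_2+2\varepsilon dT\delta}.
\]
The triangle inequality gives the stated bound. Finally, if
$L_N=N^\kappa$ with $0<\kappa<1/2$, then $a_N\le N^{\kappa-1}$,
$a_NL_N\le N^{2\kappa-1}$, and $\delta_N=e^{-N^\kappa}$ all tend to zero.
\end{proof}

\end{document}
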